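\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ex}{\mathsf{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{What do threshold trades reveal about a random walk?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
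An investor who buys below one threshold and sells above another trades at prices whose law settles down in the long run. We ask whether this limit, for one fixed pair of thresholds, determines the price dynamics.

We treat i.i.d.\ zero-mean increments that satisfy a minorization condition and have no atom at zero. Within this class, the laws of the opening and closing prices of a long trade and of a short trade together always determine the increment law. If the latter is symmetric, the marginal laws of the buying and selling prices suffice, and we give an inversion formula. In general, the number of non-real zeros of a certain entire function bounds the dimension of the ambiguity left by these marginals. The bound is attained for a class of heavy-tailed densities that includes positive continuous densities with two power tails. For densities with bounded support the ambiguity is finite, but it does occur.

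We also show that the limiting law of the gains does not characterize the Laplace distribution, even among symmetric laws.
\end{abstract}

\section{Introduction}\label{sec:intro}

When prices move by jumps, a ``buy low and sell high'' strategy does not trade exactly at its thresholds. The amounts by which it misses them carry information about the jumps. Lovas and R\'asonyi \cite{lr} proved that the law of such a trade converges, for square-integrable Markovian martingale increments under minorization and one-sided boundedness.

We study the converse question: \emph{does the limiting law of the prices at which one threshold strategy trades determine the law of the increments?} If so, the record of one strategy predicts the performance of all the others. We have not found this question in the literature.

We answer it for i.i.d.\ zero-mean increments under the minorization condition of \cite{lr}. When the thresholds coincide, or are infinitely far apart and the variance is finite, known formulas give a positive answer. In between, skewness matters. A symmetric law is determined by the marginal laws of the buying and selling prices. A non-symmetric, positive, continuous density with two power tails is not, once the thresholds are far enough apart. Even the joint law of the two prices of a long trade can be shared by different markets with bounded increments. Adding the law of a short trade always removes the ambiguity.

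We also look at the smaller record consisting of the gains alone. Here symmetry no longer helps.

Section~\ref{sec:ident} states the main results. Section~\ref{sec:trading} turns to the bounded increments of the financial model of \cite{lr} and reviews related work. Section~\ref{sec:gains} is about gains. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:con} lists some open problems.

\section{Identifiability from level crossings}\label{sec:ident}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$, let $S_0$ be independent of them, and set $S_n=S_0+X_1+\ldots+X_n$. We write $\hat\nu(z)=\int e^{izx}\nu(\dint x)$ and $\varphi=\hat\mu$, and we identify absolutely continuous measures with their densities.

\begin{assumption}\label{as:main}
We have $\E|X|<\infty$, $\E X=0$ and $\mu(\{0\})=0$. For some $\alpha,h>0$ and all Borel sets $A$,
\[
\mu(A)\ge\alpha\,\mathrm{Leb}(A\cap[-h,h]).
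\]
\end{assumption}

Let $\M$ be the set of all such laws; $\alpha$ and $h$ may depend on the law. The condition $\mu(\{0\})=0$ is a normalization, since an atom at zero only slows the walk down.

After a translation the thresholds are $0$ and $w>0$. The buying times $T_n$ and the selling times $L_n$ are given by $L_0:=0$ and
\[
T_{n+1}:=\min\{k>L_n: S_k<0\},\qquad L_{n+1}:=\min\{k>T_{n+1}: S_k>w\}.
\]
We describe the limit laws through the \emph{finite dam}
\[
V_{n+1}=\min\{w,\max\{0,V_n+X_{n+1}\}\}.
\]
From any state, this chain reaches either endpoint of $[0,w]$ within a fixed number of steps with probability bounded below. So it has a unique stationary law $g$, and $g$ has atoms at $0$ and $w$. Let $V$ have law $g$ and be independent of $X$, and put $\ell:=\E(V+X-w)^+$.

\begin{lemma}\label{lem:limit}
Let $\mu\in\M$. Whatever $S_0$ is, the laws of $(S_{T_n},S_{L_n})$ and of $(S_{L_n},S_{T_{n+1}})$ converge in total variation to limits $\upsilon_+$ and $\upsilon_-$ that depend only on $\mu$ and $w$. The limiting laws of $S_{T_n}$ and $S_{L_n}$ have the respective densities
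\[
\pi_-(x)=\ell^{-1}\,\P(V+X\le x)\ind_{x<0},\qquad
\pi_+(x)=\ell^{-1}\,\P(V+X>x)\ind_{x>w}.
\]
\end{lemma}

This lemma is only a preliminary. For bounded increments the convergence is contained in Theorems 2.6 and 2.7 of \cite{lr}, and the formulas are two-threshold versions of those in \cite{mv1,mv2}.

We call $\upsilon_+$ the law of a \emph{long trade} and $\upsilon_-$ the law of a \emph{short trade}. Each of them has the marginals $\pi_-$ and $\pi_+$. We say that some data \emph{determine} $\mu$ if no other law in $\M$ produces the same data for the same $w$.

\begin{theorem}\label{thm:both}
For every $w>0$, every $\mu\in\M$ is determined by $(\upsilon_+,\upsilon_-)$.
\end{theorem}

For symmetric laws much less is needed. The competing laws in the next theorem are not assumed to be symmetric.

\begin{theorem}\label{thm:sym}
For every $w>0$, every symmetric $\mu\in\M$ is determined by $(\pi_-,\pi_+)$. Explicitly, let $t_1<t_2<\ldots$ be the positive zeros of
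\[
s(t):=\int\sin\big(t(x-w/2)\big)\,\pi_+(x)\,\dint x .
\]
Then, for real $t\ne\pm t_k$,
\begin{equation}\label{eq:inversion}
1-\varphi(t)=\frac{2\ell\,t\,s(t)}{\prod_k(1-t^2/t_k^2)},
\end{equation}
and the constant $\ell$ is fixed by the condition $\mu(\{0\})=0$.
\end{theorem}

Without symmetry, the answer depends on the zeros of the entire function $\hat g$. Let $Z_+$ and $Z_-$ list its zeros in the open upper and lower half-planes, with multiplicities. Our bound on the ambiguity is sharp under the following condition.

\begin{assumption}\label{as:heavy}
The law $\mu$ has a density $f$ such that, for every $\eps>0$, there is $C_\eps$ with $f(x-y)\le C_\eps e^{\eps|y|}f(x)$ for all $x,y\in\R$.
\end{assumption}

This holds if $f$ is positive, continuous and asymptotic to a multiple of a power of $|x|$ at each of $\pm\infty$. By an \emph{$n$-dimensional family} we mean the image of an open ball of $\R^n$ under an injective map into $\M$ that is continuous in total variation. A set is \emph{infinite-dimensional} if it contains such a family for every $n$.

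\begin{theorem}\label{thm:count}
Let $\mu\in\M$ and $w>0$. Let the data be $\upsilon_+$, $\upsilon_-$ or $(\pi_-,\pi_+)$, and correspondingly let $Z$ be $Z_+$, $Z_-$ or $Z_+\cup Z_-$. Let $N\le\infty$ be the size of $Z$.
\begin{enumerate}
\item[(i)] Suppose that $N<\infty$. If $\mu_1\in\M$ has the same data as $\mu$, then its characteristic function satisfies
\[
(1-\varphi_1(t))\,q(t)=c\,(1-\varphi(t))\prod_{\zeta\in Z}(1-t/\zeta),
\]
where $c>0$ and $q$ is a real polynomial in $it$ of degree at most $N$, with $q(0)=1$. The $N$ free coefficients of $q$ determine $\mu_1$. In particular, the data determine $\mu$ if $N=0$.
\item[(ii)] Under Assumption~\ref{as:heavy}, for every finite $n\le N$ the law $\mu$ belongs to an $n$-dimensional family of laws with the same data.
\end{enumerate}
\end{theorem}

The zeros can be eliminated from the statement in two important cases.

\begin{corollary}\label{cor:heavy}
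Let $\mu\in\M$ satisfy Assumption~\ref{as:heavy}.
\begin{enumerate}
\item[(i)] The pair $(\pi_-,\pi_+)$ determines $\mu$ if and only if $g$ is symmetric about $w/2$. If $\mu$ is not symmetric, this fails for all sufficiently large $w$.
\item[(ii)] If $\pi_+(w+)>\pi_-(0-)$, then the set of laws with the same $\upsilon_+$ as $\mu$ is infinite-dimensional. This is the case whenever $\P(X>w)>1/2$.
\end{enumerate}
\end{corollary}

The first condition in (ii) can be read off the data: it compares the densities of the two prices at their thresholds. All the above statements are proved in Section~\ref{sec:proofs}.

\section{Trading with bounded increments}\label{sec:trading}

In the financial model of \cite[Section 3]{lr} the increments are bounded. With zero drift and no penalty for waiting, the investor's objective is the long-run average of a utility of $S_{L_n}-S_{T_n}$, so it depends on the market only through $\upsilon_+$. Bounded increments exclude the continuous families of Theorem~\ref{thm:count}, but they do not restore uniqueness.

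\begin{theorem}\label{thm:bounded}
Let $w>0$.
\begin{enumerate}
\item[(i)] If $\mu\in\M$ has a density with bounded support, then only finitely many laws in $\M$ have the same $(\pi_-,\pi_+)$ as $\mu$.
\item[(ii)] There are two laws in $\M$, both having densities with bounded support, that have different variances and the same $\upsilon_+$.
\end{enumerate}
\end{theorem}

A lattice analogue of (ii), which lies outside $\M$, can be checked by hand.

\begin{example}
Let $S_0=0$ and $w=1/2$. Give the steps $1,-1,-2,-3,-4$ the probabilities
\[
\tfrac1{28}(20,1,4,1,2)\qquad\text{or}\qquad\tfrac1{75}(50,12,5,4,4).
\]
Both laws have zero mean, and the selling price is always $1$. The strict descending ladder height equals $-j$ with probability $a_j=\P(X\le-j)/\P(X=1)$. Thus $(a_1,\ldots,a_4)$ is $(0.4,\,0.35,\,0.15,\,0.1)$ or $(0.5,\,0.26,\,0.16,\,0.08)$. After a sale, the next buying price is $-j$ with probability $a_{j+1}+a_1a_j$. In both markets these probabilities are $0.51$, $0.29$, $0.16$ and $0.04$.
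\end{example}

\begin{remark}
Our data consist of execution prices only. The chain studied in \cite{lr} also records the holding time and the increments at the two crossings. Our non-uniqueness results persist when Markovian competitors are admitted, whereas our uniqueness results compare i.i.d.\ models only.
\end{remark}

Let us relate these results to earlier work. For coinciding thresholds, Mijatovi\'c and Vysotsky \cite{mv1} found the stationary densities $2\P(X>x)/\E|X|$ and $2\P(X\le x)/\E|X|$ on the two half-lines, from which $\mu$ can be read off. For infinitely distant thresholds and finite variance, renewal theory gives the integrated tails of the two ladder height laws. These determine $\mu$ by the Wiener--Hopf factorization \cite[Chapters XI and XII]{feller}. The loss of information found here occurs only between these extremes.

Several inverse problems for random walks use data that involve time. Kwa\'snicki \cite{kw}, settling a conjecture of Chaumont and Doney \cite{cd}, showed that the joint law of the ascending ladder epoch and height determines any walk that can move upwards. Larsen \cite{larsen} studied what return times reveal about lattice walks. Our data involve no time, and the walk is seen only outside an interval.

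Three ideas are borrowed. The link between dams and two-sided exit problems is classical, see \cite{siegmund} and \cite[Section XIV.3]{asmussen}. The proof of Lemma~\ref{lem:zeros} adapts the standard argument that locates the zeros of orthogonal polynomials; in a related direction, Fourati \cite{fourati} connected the two-sided exit problem for symmetric L\'evy processes with Krein's strings. Finally, relocating the zeros of a Fourier transform is a familiar source of non-uniqueness in phase retrieval \cite{walther}.

\section{Non-identifiability from gains}\label{sec:gains}

Let $G$ be the limiting law of the gain $S_{L_n}-S_{T_n}$. By Theorem~\ref{thm:bounded}, $G$ does not determine $\mu$ in general. For symmetric $\mu$, however, the gain is $w$ plus the sum of two overshoots with a common law, and this common law determines $\mu$ by Theorem~\ref{thm:sym}. If the two overshoots were always independent, $G$ would therefore determine $\mu$ among symmetric laws.

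For the Laplace density $e^{-|x|}/2$ they are independent and exponential, so $G$ is the law $G_0$ with density $(x-w)e^{-(x-w)}$ on $(w,\infty)$. Even here uniqueness fails.

\begin{theorem}\label{thm:gains}
For all $w>0$ and $\eps>0$, there is an infinite-dimensional set of symmetric laws in $\M$ whose limiting gain law is $G_0$ and whose densities $f$ are continuous and satisfy
\[
\sup_{x\in\R}\big|2e^{|x|}f(x)-1\big|\le\eps .
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:sym}, these markets have pairwise different laws of the selling price. The dependence between the buying and the selling price compensates exactly for the difference.
\end{remark}

\section{Proofs}\label{sec:proofs}

Objects belonging to a second law $\mu_1$ carry the index $1$. We repeatedly use two facts about $\M$. First, $\Re(1-\varphi(t))>0$ for real $t\ne0$. Second, if $1-\varphi_1$ is a constant multiple of $1-\varphi$, then $\mu_1=\mu$, as one sees by comparing the atoms of $\delta_0-\mu_1$ and $\delta_0-\mu$ at zero.

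\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By stationarity, $F(x):=g((-\infty,x])$ satisfies
\begin{equation}\label{eq:F}
F=0\text{ on }(-\infty,0),\qquad F=\mu*F\text{ on }[0,w),\qquad F=1\text{ on }[w,\infty).
\end{equation}
It is the only bounded Borel solution. Indeed, by optional stopping, the value of any solution at $x\in[0,w)$ is the probability that $x-X_1-\ldots-X_n$ leaves $[0,w)$ upwards.

The function $F-\mu*F$ is integrable, with integral $\E X=0$. It equals $\P(V+X>x)$ for $x\ge w$ and $-\P(V+X\le x)$ for $x<0$. Hence the functions $\pi_\pm$ in the statement are probability densities, and
\begin{equation}\label{eq:D}
F-\mu*F=\ell(\pi_+-\pi_-)\quad\text{a.e.}
\end{equation}
Differentiating and taking Fourier transforms, we obtain
\begin{equation}\label{eq:key}
(1-\varphi(t))\,\hat g(t)=-it\ell\,\big(\hat\pi_+(t)-\hat\pi_-(t)\big),\qquad t\in\R.
\end{equation}

By \eqref{eq:D}, $F=\ell\pi_++\ind_{[0,\infty)}(\mu*F)$. Iteration shows that $F/\ell$ dominates the occupation density of the walk started from $\pi_+$ and killed on entering $(-\infty,0)$. The density of the entrance point is therefore at most $\ind_{(-\infty,0)}(\mu*F)/\ell=\pi_-$. The walk oscillates, so both have mass one and they are equal. The same argument with $1-F$ shows that the walk started from $\pi_-$ enters $(w,\infty)$ with law $\pi_+$. Thus $\pi_+$ is invariant for the chain $(S_{L_n})$.

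Let $I=(w,w+h/2)$. From any point of $(-h,0)$, a bounded number of steps in $(h/4,h/2)$ brings the walk into $(w-h/2,w]$. After one more step its law dominates $\alpha\,\mathrm{Leb}|_I$. So the law of the next selling price dominates a fixed multiple of $\mathrm{Leb}|_I$. By the Chung--Fuchs theorem the walk visits $(-h,0)$ infinitely often, hence $S_{L_n}\in I$ infinitely often, from every starting point. From $I$, a bounded number of steps in $(-h,-h/2)$ leads to $(-h,0)$. Hence $I$ is a small set whose minorizing measure charges $I$. The chain is thus aperiodic and positive Harris, and its law converges to $\pi_+$ in total variation by \cite[Theorem 13.3.3]{mt}. The other limits follow from the strong Markov property.
\end{proof}

We recall some facts from \cite[Sections XII.2 and XII.3]{feller} about the walk started at zero. Let $H_+$ and $H_-$ be the laws of its first strictly positive and first strictly negative values. Then
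\begin{align}
U:=\sum_{n\ge0}H_+^{*n}&=\sum_{n\ge0}\P(S_1>0,\ldots,S_n>0,\ S_n\in\cdot\,),\label{eq:dual}\\
\delta_0-\mu&=\beta\,(\delta_0-H_+)*(\delta_0-H_-),\label{eq:WH}
\end{align}
where $\beta\in(0,1]$, and $\beta=1$ if $\mu$ has a density. For $b\ge0$, let $\nu_b$ be the law of the first value of the walk above $b$. Restarting the renewal process of ladder heights at that value gives
\begin{equation}\label{eq:renew}
\nu_b*U=U|_{(b,\infty)}.
\end{equation}
Given the buying price $-y$, the gain has law $\nu_{w+y}$. In particular, $\upsilon_+$ is determined by $\pi_-$ and $H_+$.

\begin{proof}[Proof of Theorem~\ref{thm:both}]
We show that, conversely, $\upsilon_+$ determines $H_+$. Since $\pi_->0$ on $(-h,0)$, the law $\upsilon_+$ determines $\nu_b$ for almost every $b\in[w,w+h)$, and by right-continuity for all such $b$. For $\lambda>0$ put $\psi(\lambda)=1-\int e^{-\lambda x}H_+(\dint x)$. By \eqref{eq:renew},
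\[
\Delta_\eps(\lambda):=\int e^{-\lambda x}(\nu_w-\nu_{w+\eps})(\dint x)=\psi(\lambda)\int_{(w,w+\eps]}e^{-\lambda x}\,U(\dint x).
\]
As $H_+\ge\alpha\,\mathrm{Leb}|_{(0,h)}$, the measure $U$ charges every open subinterval of $(0,\infty)$. Therefore
\[
\lim_{\eps\downarrow0}\frac{\Delta_\eps(\lambda)}{\Delta_\eps(1)}=e^{-(\lambda-1)w}\,\frac{\psi(\lambda)}{\psi(1)}.
\]
Together with $\psi(\infty)=1$, this determines $\psi$ and hence $H_+$. By reflection, $\upsilon_-$ determines $H_-$. Now \eqref{eq:WH} gives $1-\varphi$ up to a constant factor, and so it gives $\mu$.
\end{proof}

The next two lemmas contain the complex analysis that we need.

\begin{lemma}\label{lem:div}
\begin{enumerate}
\item[(a)] If $\nu$ is a finite complex measure on $[0,w]$ and $\hat\nu(\zeta)=0$, then $\hat\nu(z)/(z-\zeta)$ is the transform of a bounded function supported in $[0,w]$.
\item[(b)] If $g_1$ is a probability on $[0,w]$ and $\hat g_1/\hat g$ has finitely many poles, then $\hat g_1/\hat g$ is a rational function, bounded at infinity.
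\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Fubini's theorem shows that $x\mapsto-i\int_{[0,x]}e^{i\zeta(y-x)}\nu(\dint y)$, $x\in[0,w]$, is the required function.

For (b), note that $\hat g(z)\to g(\{0\})>0$ as $\Im z\to\infty$ and $e^{-izw}\hat g(z)\to g(\{w\})>0$ as $\Im z\to-\infty$, uniformly in $\Re z$. So $\hat g_1/\hat g$ is bounded outside a horizontal strip. Subtract its principal parts. The result is an entire quotient of two functions of exponential type, so it is of exponential type \cite{levin}. It is bounded outside a strip, hence everywhere by the Phragm\'en--Lindel\"of theorem. It is therefore constant.
\end{proof}

\begin{lemma}\label{lem:zeros}
All zeros of $\hat g$ are real if and only if $g$ is symmetric about $w/2$. Real zeros are always simple.
\end{lemma}
\begin{proof}
Suppose that $\hat g(z)/((z-\zeta)(z-\bar\zeta))$ is entire for some $\zeta\in\mathbb{C}$. By Lemma~\ref{lem:div}(a),
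\[
\frac{z\,\hat g(z)}{(z-\zeta)(z-\bar\zeta)}=\frac{\hat g(z)}{z-\bar\zeta}+\frac{\zeta\,\hat g(z)}{(z-\zeta)(z-\bar\zeta)}
\]
is the transform of a bounded function supported in $[0,w]$. By \eqref{eq:F}, that function is orthogonal to $F-\mu*F\in L^2$, whose transform is $i(1-\varphi(t))\hat g(t)/t$. Plancherel's theorem yields
\[
\int_\R(1-\varphi(t))\,\frac{|\hat g(t)|^2}{|t-\zeta|^2}\,\dint t=0 .
\]
This is impossible, since the integrand has positive real part almost everywhere. So $\hat g$ has no multiple real zero and no pair of conjugate non-real zeros.

The mirror image of $g$ about $w/2$ has the transform $e^{izw}\overline{\hat g(\bar z)}$. If $g$ is symmetric, the zero set is thus invariant under conjugation, and so it is real. Conversely, if all zeros are real, the two transforms have the same zeros, and they coincide by Lemma~\ref{lem:div}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
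In all three cases $\mu_1$ and $\mu$ have the same $\pi_\pm$. By \eqref{eq:key}, with $c=\ell_1/\ell$,
\begin{equation}\label{eq:twin}
(1-\varphi_1)\,\hat g_1=c\,(1-\varphi)\,\hat g\quad\text{on }\R.
\end{equation}
The meromorphic function $Q=\hat g_1/\hat g$ satisfies $Q(0)=1$. Since $1-\varphi_1$ is continuous and non-zero on $\R\setminus\{0\}$, it follows that $Q$ has no real poles.

If the two laws have the same $\upsilon_+$, they have the same $H_+$ by the proof of Theorem~\ref{thm:both}. Cancelling $1-\hat H_+$ in \eqref{eq:twin} shows that $(1-\hat H_{1,-})\hat g_1$ is a constant multiple of $(1-\hat H_-)\hat g$. Both are transforms of finite measures on $(-\infty,w]$, so the identity extends to $\Im z<0$. There $|\hat H_{1,-}|<1$, hence $Q$ has no poles in the lower half-plane. Similarly, equality of $\upsilon_-$ excludes poles in the upper half-plane.

In every case the poles of $Q$, with multiplicities, are among $Z$. By Lemma~\ref{lem:div}(b), $q(z):=Q(z)\prod_{\zeta\in Z}(1-z/\zeta)$ is a polynomial of degree at most $N$, with $q(0)=1$. Because $g$ and $g_1$ are real, $Z$ is invariant under $\zeta\mapsto-\bar\zeta$ and $q(-\bar z)=\overline{q(z)}$. Thus $q$ is a real polynomial in $iz$. Now \eqref{eq:twin} is the asserted identity, and it shows that $q$ determines $1-\varphi_1$ up to a constant factor.
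\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
The process $w-V_n$ is the dam driven by $-X_n$, so $g$ is symmetric about $w/2$. By Lemma~\ref{lem:zeros} all zeros of $\hat g$ are real and simple, and Theorem~\ref{thm:count}(i) gives uniqueness. Since $\pi_-$ is the mirror image of $\pi_+$, equation \eqref{eq:key} reads
\[
(1-\varphi(t))\,e^{-itw/2}\hat g(t)=2\ell\,t\,s(t).
\]
Hence the positive zeros of $\hat g$ are the $t_k$. The function $e^{-izw/2}\hat g(z)$ is even, of exponential type and equal to $1$ at zero. By Hadamard's theorem it equals $\prod_k(1-z^2/t_k^2)$, which proves \eqref{eq:inversion}.
\end{proof}

We turn to the construction of different laws with the same data. The following form of the uniqueness of the Wiener--Hopf factorization is proved by the classical minimality argument of \cite[Section XII.3]{feller}.

\begin{lemma}\label{lem:WH}
Let $\mu\in\M$ have a density, and let $\delta_0-\mu=(\delta_0-H)*(\delta_0-K)$, where $H$ is a probability on $(0,\infty)$ and $K$ is a finite signed measure on $(-\infty,0)$ of total mass one. Then $H=H_+$.
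\end{lemma}
\begin{proof}
The renewal measure $W=\sum_{n\ge0}H^{*n}$ is bounded on intervals of unit length. We may therefore convolve the hypothesis with it, and we get $W-W*\mu=\delta_0-K$. In particular $W=\delta_0+\ind_{(0,\infty)}(W*\mu)$, so iteration and \eqref{eq:dual} give $W\ge U$. On $(-\infty,0)$ we then have $K=W*\mu\ge U*\mu=H_-$. Both $K$ and $H_-$ have mass one, so they are equal. Comparing transforms with \eqref{eq:WH} gives $H=H_+$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $p,q$ be monic real polynomials in $iz$ of the same degree that do not vanish for real $z$. Let $\mu,\mu_1\in\M$ have densities, and suppose that $\hat g/p$ is entire and
\[
1-\varphi_1=(1-\varphi)\,p/q .
\]
Then $\mu$ and $\mu_1$ have the same $\pi_\pm$. If all zeros of $q$ lie in the upper (lower) half-plane, they also have the same $\upsilon_+$ (respectively, $\upsilon_-$).
\end{lemma}
\begin{proof}
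Put $c=p(0)/q(0)$. Expand $q/p$ in partial fractions and apply Lemma~\ref{lem:div}(a) repeatedly. This shows that $c\,\hat g\,q/p$ is the transform of a finite measure $g_1$ on $[0,w]$. This measure is real and has mass one, and \eqref{eq:twin} holds. Its distribution function $F_1$ therefore satisfies
\[
F_1-\mu_1*F_1=c\,(F-\mu*F).
\]
So $F_1$ solves \eqref{eq:F} for $\mu_1$, and $g_1$ must be the stationary law of the dam driven by $\mu_1$. By \eqref{eq:D}, the functions $\pi_+-\pi_-$ of the two laws are proportional. Since $\pi_+$ and $\pi_-$ are probabilities on disjoint half-lines, they agree for the two laws.

Write $p/q=1+\hat\rho$ with $\rho\in L^1$. If the zeros of $q$ lie in the upper half-plane, then $\rho$ vanishes on $(0,\infty)$. We have
\[
\delta_0-\mu_1=(\delta_0-H_+)*(\delta_0-K),\qquad K=H_--\rho+H_-*\rho .
\]
By Lemma~\ref{lem:WH}, the two laws have the same $H_+$, and hence the same $\upsilon_+$. The other case follows by reflection.
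\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Choose a finite sublist $Z_0$ of $Z$, of size $m\ge n$, that is invariant under $\zeta\mapsto-\bar\zeta$. Then $p(z)=\prod_{\zeta\in Z_0}(iz-i\zeta)$ is a monic real polynomial in $iz$. Let $q$ be any such polynomial of degree $m$ whose coefficients are close to those of $p$, and define the real function $\rho$ by $\hat\rho=(p-q)/q$.

Fix small disjoint circles around the points of $Z_0$, at distance at least $\eps>0$ from the real axis. They enclose the zeros of $q$. By the residue theorem, $\rho(x)$ is, up to sign, the integral of $e^{-izx}\hat\rho(z)/2\pi$ over the upper circles if $x<0$, and over the lower circles if $x>0$. Hence $|\rho(x)|\le\eta e^{-\eps|x|}$, where $\eta\to0$ as $q\to p$. The same formula shows that $\rho\in L^1$ depends continuously on $q$.

Assumption~\ref{as:heavy} implies that $f>0$ and $f(0)\le C_\eps e^{\eps|x|}f(x)$. Using it also with $\eps/2$, we get $|\rho|+|f*\rho|\le C\eta f$. For small $\eta$, the function
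\[
f_1:=f-\rho+f*\rho
\]
therefore lies between $f/2$ and $2f$. It has integral one and mean zero, so it defines a law $\mu_1\in\M$, and $1-\varphi_1=(1-\varphi)p/q$. By Lemma~\ref{lem:move}, $\mu_1$ has the same data as $\mu$. The map $q\mapsto\mu_1$ is continuous and injective, and $q$ has $m$ free real coefficients.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
The equivalence in (i) follows from Theorem~\ref{thm:count} and Lemma~\ref{lem:zeros}. Suppose that $g$ is symmetric along a sequence $w\to\infty$. For these $w$, the dams driven by $X_n$ and by $-X_n$ have the same stationary law.

The measure $g/g(\{0\})$ is the expected occupation measure of an excursion of the dam from $0$. The excursion follows the walk until the latter leaves $(0,w]$, and the probability that it leaves upwards tends to zero as $w\to\infty$. After such an exit, the expected number of visits to $(0,x]$ before the return to $0$ is bounded in terms of $x$, $\alpha$ and $h$ only. By \eqref{eq:dual}, it follows that $g([0,x])/g(\{0\})\to U([0,x])$. So $X$ and $-X$ have the same $U$, which means that $H_-$ is the reflection of $H_+$. By \eqref{eq:WH}, $\mu$ is symmetric.

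For (ii), put $a_0=g(\{0\})$ and $a_w=g(\{w\})$. Since $\mu$ has a density, $a_0=\ell\pi_-(0-)$ and $a_w=\ell\pi_+(w+)$, and $g$ has a density on $(0,w)$. By the Riemann--Lebesgue lemma,
\[
\hat g(z+2\pi k/w)\to a_0+a_we^{izw},\qquad k\to\infty,
\]
locally uniformly. The limit vanishes at $(\pi+i\log(a_w/a_0))/w$. If $a_w>a_0$, Hurwitz's theorem gives infinitely many zeros of $\hat g$ in the open first quadrant, and Theorem~\ref{thm:count}(ii) applies. Finally, $a_w\ge\P(X>w)$ and $a_0+a_w\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(i)]
Let $\mu_1$ have the same $\pi_\pm$ as $\mu$, and put $c=\ell_1/\ell$. By Lemma~\ref{lem:limit}, $\mu_1*g_1=c\,\mu*g$ outside $[0,w]$. Since $g_1$ has atoms at both endpoints, $\mu_1$ has a density. It follows that the atoms of $g_1$ are $c$ times those of $g$. Hence $c\le1/g(\{w\})$ and
\[
\mu_1\le\Omega:=\frac{\mathrm{Law}(V+X)|_{(-\infty,0)}}{g(\{0\})}+\frac{\mathrm{Law}(V+X-w)|_{(0,\infty)}}{g(\{w\})}.
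\]
The finite measure $\Omega$ is absolutely continuous, has bounded support and does not depend on $\mu_1$. As $\mu_1$ has mean zero, there is $\eps>0$, independent of $\mu_1$, such that $\mu_1$ gives mass at least $\eps$ to each of $(-\infty,-\eps)$ and $(\eps,\infty)$. So the two atoms of $g_1$ are bounded below uniformly. Moreover, for intervals $I\subset(0,w)$ we have $g_1(I)\le\sup_v\Omega(I-v)$, which is small when $I$ is short. Consequently the zeros of all the functions $\hat g_1$, including $\hat g$, lie in one horizontal strip.

By \eqref{eq:twin}, $Q=\hat g_1/\hat g=c(1-\varphi)/(1-\varphi_1)$ on $\mathbb{C}$. By the Riemann--Lebesgue lemma, the entire functions $1-\varphi$ and $1-\varphi_1$ have finitely many zeros in the strip. So $Q$ is rational by Lemma~\ref{lem:div}(b), with $Q(0)=1$ and $Q(\infty)=c$. In lowest terms,
\[
Q(z)=\prod_{j=1}^m\frac{1-z/\xi_j}{1-z/\zeta_j},\qquad\prod_{j=1}^m\zeta_j=c\prod_{j=1}^m\xi_j .
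\]
The $\xi_j$ form a sublist of the finite list of zeros of $1-\varphi$ in the strip. Hence $m$ and $\prod_j|\zeta_j|$ are bounded independently of $\mu_1$. The $\zeta_j$ are zeros of $\hat g$, so they are bounded away from $0$, and therefore they lie in a fixed bounded set. This leaves finitely many choices for $Q$, and $Q$ determines $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(ii)]
We truncate a heavy-tailed law in such a way that $1-\varphi$ acquires a zero close to a zero of $\hat g$, and then exchange the two zeros.

Take a positive continuous density $f$ with mean zero, with $\int_w^\infty f>1/2$ and with $f(x)\sim c_\pm x^{-4}$ at $\pm\infty$, where $c_\pm>0$. By the proof of Corollary~\ref{cor:heavy}, $\hat g$ has a zero $\zeta_0$ in the open first quadrant. Let $\xi=a+ib$ range over a small closed disc around $\zeta_0$ inside that quadrant. All estimates below are uniform in $\xi$.

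The operator $\cL_\xi=(\partial-b)^2+a^2$ multiplies Fourier transforms by $p_\xi(z)=(iz+b)^2+a^2$, whose zeros are $\xi$ and $-\bar\xi$. Its integrable fundamental solution is $\kappa(x)=-a^{-1}e^{bx}\sin(ax)\ind_{x<0}$. Put $d=\kappa*f-\kappa$. Then
\[
\delta_0+\cL_\xi d=f,\qquad\int d(x)\,\dint x=\int x\,d(x)\,\dint x=0 .
\]
By dominated convergence, $d/f\to|\xi|^{-2}$ and $d'/f\to0$ as $|x|\to\infty$. In particular, $|d|+|d'|\le Cf$.

For $m\ge3$ and $R>0$, let $\chi(x)=((1-x^2/R^2)^+)^m$. On $(-R,R)$ put $\sigma=\chi'/\chi=-2mx/(R^2-x^2)$. Treating $|x|\ge R/2$ and $|x|\le R/2$ separately gives $|\sigma'|\le3\sigma^2/m+5m/R^2$. Since $\chi(0)=1$, the distribution $\delta_0+\cL_\xi(\chi d)$ is a function supported in $[-R,R]$, namely
\[
\chi\,\big[f+2\sigma(d'-bd)+(\sigma^2+\sigma')d\big].
\]
As $|x|\to\infty$, the bracket divided by $f$ equals
\[
|\xi|^{-2}\big(a^2+(\sigma-b)^2\big)+o(1)(1+\sigma^2)+O(|\sigma'|),
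\]
uniformly in $m$ and $R$. The first term is at least a constant times $1+\sigma^2$. On bounded sets, $\sigma$ and $\sigma'$ tend to zero as $R\to\infty$. So we may fix $m$ so large that, for some $c_0>0$ and all large $R$,
\[
\delta_0+\cL_\xi(\chi d)\ge3c_0\,\chi f\,(1+\sigma^2)\quad\text{on }(-R,R).
\]

Fix a smooth probability density $\psi$ with compact support. Add to $\chi d$ a linear combination of $\psi$ and $\psi'$ so that the sum $d_R$ satisfies $\int d_R=\int x\,d_R=0$. The two coefficients tend to zero as $R\to\infty$. For large $R$, the last inequality thus holds for $d_R$ with $2c_0$ in place of $3c_0$, and $|d_R|+|d_R'|\le C\chi f(1+\sigma^2)$. Hence there is $\eps_0>0$, independent of $\xi$ and of large $R$, such that
\[
f_{R,\zeta}:=\delta_0+\cL_\zeta d_R\ge c_0\chi f\qquad\text{whenever }|\zeta-\xi|<\eps_0 .
\]
Each $f_{R,\zeta}$ has integral one and mean zero, so it is a density in $\M$ with bounded support.

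Now fix $\xi$ with $|\xi-\zeta_0|<\eps_0$ and $|\xi|\ne|\zeta_0|$. As $R\to\infty$ we have $f_{R,\xi}\to f$ in $L^1$. The corresponding dam laws $g_R$ converge weakly to $g$, because every weak limit point is stationary for $f$. By Hurwitz's theorem, $\hat g_R$ has a zero $\zeta_R$ with $\zeta_R\to\zeta_0$. It also vanishes at $-\bar\zeta_R$. For large $R$,
\[
1-\hat f_{R,\zeta_R}=-p_{\zeta_R}\hat d_R=(1-\hat f_{R,\xi})\,p_{\zeta_R}/p_\xi ,
\]
so the two laws have the same $\upsilon_+$ by Lemma~\ref{lem:move}. The ratio of their variances is $|\zeta_R|^2/|\xi|^2\ne1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gains}]
We take the renewal measure and the overshoot law as unknowns. The conditions on them are quadratic, and we solve them by the implicit function theorem.

\medskip\noindent\emph{Step 1: the spaces.}
Consider
\[
\Lambda(\lambda)=e^{\lambda w}\Big(1+\frac1{1-\lambda^2}\Big)-\frac2{(1+\lambda)^2}.
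\]
This function has infinitely many zeros, by Hadamard's theorem applied to its numerator $e^{\lambda w}(2-\lambda^2)(1+\lambda)-2(1-\lambda)$. Only finitely many lie in the half-plane $\Re\lambda\ge-2$, since there $e^{-\lambda w}\Lambda(\lambda)\to1$ at infinity. Fix $\gamma\in(1,2)$ such that $\Lambda$ has no zero with $\Re\lambda=-\gamma$.

Let $E$ be the space of continuous functions $v:[0,\infty)\to\R$ for which $e^{\gamma x}v(x)$ is integrable and tends to zero at infinity. Its norm is the sum of the $L^1$ and supremum norms of $e^{\gamma x}v(x)$. This is a Banach algebra under convolution. Write $\ex(x)=e^{-x}$ on $[0,\infty)$ and $E_1=E\oplus\R\ex$. The operators
\[
v\mapsto v_w:=v(w+\cdot),\qquad K_\pm v(x):=\int_0^\infty e^{\pm y}v(x+y)\,\dint y
\]
are bounded on $E$, and $(K_\pm v)'=\mp K_\pm v-v$. We also use the weighted average
\[
Mv(x):=\frac{(\ex*v)(x)}{1-\ex(x)}=\frac{\int_0^1e^{xt}v(xt)\,\dint t}{\int_0^1e^{xt}\,\dint t}.
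\]
It satisfies $|Mv|\le C\|v\|\ex$ and
\begin{equation}\label{eq:M}
Mv=\ex*v+\ex\cdot Mv=-K_+v+(K_+v)(0)\,\ex+\ex\cdot Mv .
\end{equation}
Since $\gamma<2$, the operator $M$ is bounded from $E$ to $E_1$.

\medskip\noindent\emph{Step 2: the equations.}
For small $v\in E$, put $j=K_+v$, $k=v+j=-j'$ and $c=1+j(0)$. Let $\delta_0+k^*$ be the convolution inverse of $\delta_0+k$; here $k^*\in E$ and $\|k^*\|=O(\|v\|)$. Define
\[
H=\ex-k^*+\ex*k^*,\qquad f(x)=H(|x|)-\int_0^\infty H(|x|+y)H(y)\,\dint y .
\]
Then $H=\ex\cdot(1+O(\|v\|))$ and $f(x)=\frac12e^{-|x|}(1+O(\|v\|))$, uniformly. Both are probability densities, and $1-\hat f=|1-\hat H|^2$. So $f$ defines a symmetric law in $\M$, and $H_+=H$ by Lemma~\ref{lem:WH}. Because $\delta_0-H=(\delta_0-\ex)*(\delta_0+k^*)$, the renewal measure is
\[
U=(\delta_0+1)*(\delta_0+k)=\delta_0+(c+v),
\]
where constants are read as functions on $[0,\infty)$. In particular, the continuous map $v\mapsto f$ is injective.

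For small $r\in E$, the function $\pi=\ex+r-\ex*r$ is a probability density with distribution function $1-\ex+\ex*r$. Moreover,
\[
\pi*U=(1+r)*(\delta_0+k)=c-j+r+r*k .
\]
Let $\tilde\pi$ be the law of the overshoot over the level $w+Y$, where $Y$ has law $\pi$ and is independent of the walk. By \eqref{eq:renew}, $\tilde\pi*U$ has the density $c+\int\pi(y)v_w(y+\cdot)\,\dint y$. Convolution with $U$ is undone by convolution with $\delta_0-H$. Thus $\tilde\pi=\pi$ provided that
\begin{equation}\label{eq:one}
r+r*k-j-\int_0^\infty\pi(y)\,v_w(y+\cdot)\,\dint y=0 .
\end{equation}
By symmetry of $f$, the same kernel describes down-crossings. So, under \eqref{eq:one} and by Lemma~\ref{lem:limit}, $\pi$ is the limiting law of both $S_{L_n}-w$ and $-S_{T_n}$, and $G=\int\pi(y)\nu_{w+y}\,\dint y$.

Both $G*U$ and $G_0*U$ are carried by $(w,\infty)$. By \eqref{eq:renew}, the density of $G*U$ at $w+\cdot$ is $(1-\ex+\ex*r)(c+v_w)$. That of $G_0*U$ is
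\[
\ex*\ex*U=\ex*(c-j)=c(1-\ex)-\ex*j .
\]
Subtracting and dividing by $1-\ex$, we see that $G=G_0$ provided that, in addition,
\begin{equation}\label{eq:two}
v_w+(c+v_w)Mr+Mj=0 .
\end{equation}

The left-hand sides of \eqref{eq:one} and \eqref{eq:two} are continuous quadratic maps of $(v,r)\in E\times E$, with values in $E$ and $E_1$ respectively, and they vanish at the origin. Near the origin, \eqref{eq:one} has a smooth solution $r(v)=K_+v+K_-v_w+O(\|v\|^2)$. Substituting it into \eqref{eq:two} gives a smooth equation in $v$, whose linearization at zero is
\[
\A v=v_w+M\Psi v,\qquad\text{where }\Psi v:=K_-v_w+2K_+v .
\]
We shall show that $\A:E\to E_1$ has a bounded right inverse and an infinite-dimensional kernel. The implicit function theorem then parametrizes the small solutions $v$ by a neighbourhood of zero in $\ker\A$, which proves the theorem.

\medskip\noindent\emph{Step 3: the kernel of $\A$.}
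By \eqref{eq:M}, $\A=\A_0+\mathcal{C}$, where
\[
\A_0v=v_w-K_+\Psi v,\qquad\mathcal{C}v=(K_+\Psi v)(0)\,\ex+\ex\cdot M\Psi v .
\]
For $\|v\|\le1$ the functions $\Psi v$ are uniformly bounded and Lipschitz. So the functions $\ex\cdot M\Psi v$ are locally equicontinuous, and they are $O(e^{-2x})$ uniformly. By the Arzel\`a--Ascoli theorem, $\mathcal{C}$ is compact.

We can write $\A_0v(x)=v(x+w)+\int_0^\infty a(y)v(x+y)\,\dint y$, with $|a(y)|\le C(1+y)e^y$. For $\Re\lambda<-1$, this operator multiplies $e^{\lambda x}$ by $\Lambda(\lambda)$. The zeros of $\Lambda$ with $\Re\lambda<-2$ show that $\ker\A_0$ is infinite-dimensional.

On the whole line, and after conjugation with $e^{\gamma x}$, the same formula defines the convolution with a non-zero point mass plus an integrable function. Its symbol takes the values $\Lambda(-\gamma+it)\ne0$, $t\in\R$. By Wiener's lemma it is inverted by convolution with a finite measure. Given $u\in E$, extend it by $u(0)(1+x)^+$ for $x<0$, apply this inverse and restrict to $[0,\infty)$. Since $\A_0v(x)$ involves only the values of $v$ on $[x,\infty)$, we obtain a bounded operator $\mathcal{R}$ on $E$ with $\A_0\mathcal{R}=\mathrm{Id}$.

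Thus $\A_0:E\to E_1$ has closed range of codimension one and index $+\infty$. A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index \cite[Theorem IV.5.26]{kato}. So $\A$ has closed range and an infinite-dimensional kernel.

\medskip\noindent\emph{Step 4: the range of $\A$.}
Let $\mathcal{D}$ be the space of smooth functions on $[0,\infty)$ with compact support. It is dense in $E$. For $u,v\in\mathcal{D}$, the equation $\A v=u$ means that $\ex*\Psi v=(1-\ex)(u-v_w)$. Both sides vanish at zero, so this is equivalent to $\Psi v=(1+\partial)[(1-\ex)(u-v_w)]$. On $\mathcal{D}$, the inverse of $K_+$ is $-(1+\partial)$. The equation therefore becomes
\[
v=-\tfrac12(1+\partial)\Big\{(1+\partial)\big[(1-\ex)(u-v_w)\big]-K_-v_w\Big\}.
\]
It has the form $v=v_0+\mathcal{T}v$, where $v_0\in\mathcal{D}$ and the linear map $\mathcal{T}:\mathcal{D}\to\mathcal{D}$ moves the right end of the support to the left by at least $w$. The series $\sum_n\mathcal{T}^nv_0$ terminates and gives a solution.

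The closed range of $\A$ thus contains $E$. For non-zero $v\ge0$, the coefficient of $\ex$ in $\A v$ is $(K_+\Psi v)(0)>0$, so $\A$ is onto $E_1$. Finally, $\A\mathcal{R}=\mathrm{Id}+\mathcal{C}\mathcal{R}$ is a Fredholm operator from $E$ to $E_1$. Hence $\A$ has a bounded right inverse on a closed subspace of finite codimension, and by surjectivity it extends to $E_1$.
\end{proof}

\section{Conclusions and future work}\label{sec:con}

Within $\M$, the laws of long and short trades together identify the market, and for symmetric laws the two marginals do so. The law of a long trade alone can fail for skewed laws, and the law of the gains can fail even for symmetric ones.

For Markovian increments, the transition kernel and the laws $\upsilon_\pm$ all depend on two variables. We do not know under what conditions Theorem~\ref{thm:both} extends to that setting.

The proof of Theorem~\ref{thm:gains} relies on the exponential tails of the Laplace law. It remains open whether the gain law distinguishes symmetric laws with bounded support, and whether the gain laws at finitely many widths suffice for all symmetric laws.

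Formula \eqref{eq:inversion} suggests an estimator of a symmetric $\mu$ from observed selling prices. Its stability and rate of convergence would have to be understood before it could be used to tune thresholds.

\end{document}
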